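\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\SRF}{\mathrm{SRF}}
\newcommand{\Rp}{\mathcal{R}_+}

\begin{document}
\title{Recovery of Positive Signals on the Sphere:\\
A Perturbed Grid Lowers the Noise Exponent from $2r$ to $(1+o(1))\sqrt{8r}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of positive Diracs, located on a fine grid on the sphere, from noisy spherical harmonic coefficients of low degree. For signals of Rayleigh regularity $r$, a convex program is known to amplify the noise by at most a multiple of $\SRF^{2r}$, where $\SRF$ is the super-resolution factor. We prove that every grid can be perturbed, by a fraction of its spacing, so that the same program has exponent $\sqrt{8r}+O(r^{2/5})$ for all Rayleigh-regular signals on the new grid. The constant $\sqrt8$ is optimal. On that grid the minimax exponent is $2\sqrt r+O(r^{2/5})$, which is optimal to leading order as well.
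\end{abstract}

\section{Introduction}

Point sources on a sphere arise in geophysics, acoustics and medical imaging. In diffusion MRI, for example, the fibers that cross a voxel are described by a few directions with positive weights, and only a blurred version of this distribution is measured \cite{tournier}. A common approach is to place the sources on a fine grid and to fit the data by a convex program. The quality of the result is governed by the amplification of the noise, which grows like a power of the super-resolution factor (SRF).

Well-separated Diracs on the sphere were treated by Bendory, Dekel and Feuer \cite{bdf1,bdf2}. Bendory and Eldar \cite{be} allowed positive Diracs to form groups of up to $r$, and bounded the amplification by a multiple of $\SRF^{2r}$ on any grid. They built on the work of Morgenshtern and Cand\`es \cite{mc} for lattices on the torus; see \cite{morg} for arbitrarily fine grids in one dimension. On a lattice no method has exponent below $2r-1$ \cite{donoho,dn,mc}. Diab and Batenkov \cite{db} recently showed that $2r-1$ is the minimax exponent for clustered signals on a lattice in every dimension. Their lower bound comes from collinear sources.

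Particular supports are known to behave better \cite{pp,kn,li,db}. For instance, when a planar cluster of $r$ points with a fixed generic shape shrinks, the smallest singular value of its Fourier matrix decays with exponent about $\sqrt{2r}$ \cite{db}. Such estimates depend on the shape. They do not yield a better guarantee for all supports, because any fine grid contains configurations close to every degenerate shape.

We show that the worst case can nevertheless be improved. After a small perturbation of the grid, chosen once and independently of the signal, the program of \cite{be} has exponent $\sqrt{8r}+O(r^{2/5})$ for \emph{every} Rayleigh-regular signal on it. The exponent is smaller than $2r$ for each $r\ge2$, and the constants do not depend on the bandwidth or on the number of Diracs. We also prove lower bounds that match to leading order. We know of no earlier guarantee, uniform over a Rayleigh class, whose exponent is sublinear in $r$.

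Section \ref{sec:model} sets up the problem and recalls the theorem of \cite{be}. Section \ref{sec:main} states the results. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} discusses what remains open.

\section{Problem Formulation and Background}\label{sec:model}

Let $\rho$ be the geodesic distance on $\Sp$. A set is \emph{$\sigma$-separated} if its distinct points are at distance at least $\sigma$. Let $V_N$ be the span of the real spherical harmonics of degree at most $N$. It consists of the restrictions to $\Sp$ of the polynomials of degree at most $N$. The addition theorem gives
\begin{equation}\label{eq:nik}
\|q\|_\infty\le (N+1)\|q\|_{L^2},\qquad q\in V_N.
\end{equation}

We start from a $1/L$-separated grid $\Sp_L\subset\Sp$ and put $\SRF:=L/N$. A \emph{perturbation} of $\Sp_L$ is a set $G$ obtained by moving each of its points by less than $1/(4L)$. Thus $G$ has the same cardinality and is $1/(2L)$-separated.

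A signal is a function $g:G\to\mathbb R$, identified with the corresponding sum of Diracs. We write $\langle q,g\rangle=\sum_{x\in G}q(x)g[x]$, and denote the projection of $g$ onto $V_N$ by $P_Ng$. The unknown signal $f$ is nonnegative, and we observe
\[
s=P_Nf+\eta,\qquad \|\eta\|_{L^1}\le\delta .
\]
The recovery program of \cite{be} is
\begin{equation}\label{eq:cvx}
\text{find } g:G\to\mathbb R\quad\text{subject to}\quad \|s-P_Ng\|_{L^1}\le\delta,\quad g\ge0 .
\end{equation}
For $q\in V_N$ we have $\langle q,g\rangle=\int q\,P_Ng$. Hence every solution $\hat f$ satisfies
\begin{equation}\label{eq:tube}
|\langle q,\hat f-f\rangle|\le 2\delta\|q\|_\infty,\qquad q\in V_N .
\end{equation}
Our upper bounds use the noise model only through \eqref{eq:tube}. They therefore also hold when $P_N$ is treated as an orthogonal projection on grid functions and the residual is measured in $\ell_1$, as in \cite{be}.

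\begin{defn}[\cite{mc,be}]
The class $\Rp(\mu,r;N,G)$ consists of the nonnegative signals on $G$ whose support is a union of $r$ sets, each $\mu/N$-separated.
\end{defn}

The following is the result that we improve. In it, $\nu$ is the absolute separation constant of \cite{bdf1}.

\begin{thm}[Bendory and Eldar \cite{be}]\label{thm:be}
Let $G=\Sp_L$ and $f\in\Rp(\nu r,r;N,G)$, with $N/r$ and $\SRF$ large enough. Every solution of \eqref{eq:cvx} satisfies
$\|\hat f-f\|_{\ell_1}\le 4C_1^{-r}r^{2r}\,\SRF^{2r}\delta$,
where $C_1>0$ is an absolute constant.
\end{thm}

The exponent $2r$ is attained on grids that contain $2r+1$ points at spacing $1/L$ on a great circle (Remark \ref{rem:lattice}). A smaller exponent therefore requires a choice of the grid.

\section{Main Result}\label{sec:main}

Our main theorem says that a good grid can be found next to any given one. A single grid serves all bandwidths, all regularities and all signals.

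\begin{thm}\label{thm:main}
There are an absolute constant $A$ and constants $C_r$, depending only on $r$, with the following property. Every $1/L$-separated grid $\Sp_L$ has a perturbation $G$ such that, for all $r\ge1$, all $N$ with $2200r\le N\le L$, and all $f\in\Rp(10r,r;N,G)$:
\begin{enumerate}
\item[(a)] Every solution $\hat f$ of \eqref{eq:cvx} satisfies
\[
\|\hat f-f\|_{\ell_1}\le C_r\,\SRF^{E_r}\,\delta,\qquad
E_r=\min\Big\{\sqrt{8r}+Ar^{2/5},\ \frac{7r+1}{4}\Big\}.
\]
\item[(b)] Every solution that itself belongs to $\Rp(10r,r;N,G)$ satisfies
\[
\|\hat f-f\|_{\ell_1}\le C_r\,\SRF^{2\sqrt r+Ar^{2/5}}\,\delta .
\]
\end{enumerate}
Moreover, fix such $r$ and $N$, and move the points of $\Sp_L$ independently and uniformly in caps of radius $1/(4L)$. With probability at least $1-C_rN^2\,\SRF^{-r^{1/5}}$, the resulting grid satisfies (b), and (a) with exponent $\sqrt{8r}+Ar^{2/5}$, for all $f\in\Rp(10r,r;N,G)$ simultaneously.
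\end{thm}

A solution as in (b) always exists, since $f$ is one. Finding it is a nonconvex problem, so (b) is a statement about the minimax error. Smaller perturbations are also covered. For $0<\tau\le1$, applying the theorem with $L/\tau$ in place of $L$ gives displacements below $\tau/(4L)$ and replaces $\SRF$ by $\SRF/\tau$.

The next theorem shows that no grid of resolution $1/L$ improves either leading term.

\begin{thm}\label{thm:lower}
Let $G\subset\Sp$ be finite, and suppose that every point of $\Sp$ is within $\kappa/L$ of $G$. There is $c=c(r,\kappa)>0$ such that the following hold for $N\ge1$, $\SRF\ge1/c$ and $\delta>0$.
\begin{enumerate}
\item[(a)] Let $m$ be the largest integer with $\binom{m+2}{2}\le r$, so that $2m+2>\sqrt{8r}-3$. There are $f\ge0$ with at most $r$ Diracs and a solution $\hat f$ of \eqref{eq:cvx} with
\[
\|\hat f-f\|_{\ell_1}\ge cN^{-1}\SRF^{2m+2}\delta .
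\]
\item[(b)] Let $r\ge2$. For every estimator there are $f\ge0$ with at most $r$ Diracs and an admissible noise for which the $\ell_1$ error is at least $cN^{-1}\SRF^{2\sqrt r-3}\delta$.
\end{enumerate}
\end{thm}

A positive signal with at most $r$ Diracs lies in $\Rp(\mu,r;N,G)$ for every $\mu$. Fix $N\ge2200r$ and let $L\to\infty$, considering grids whose separation and covering radius are of order $1/L$. The best exponent that such grids allow is then $\sqrt{8r}+O(r^{2/5})$ for the program \eqref{eq:cvx}, and $2\sqrt r+O(r^{2/5})$ for arbitrary estimators.

\section{Proof of Theorem \ref{thm:main}}\label{sec:upper}

We first reduce the theorem to polynomial interpolation inside one resolution cell. We then study the points that are hard to separate from a given set of $k$ points, and choose a grid that contains only $O(k^{4/5})$ of them. A recursion removes these exceptions.

The positive constants $c,C$ may depend on $r$ and $k$, but never on $N$, $L$, the grid or the signal. Constants in $O(\cdot)$ are absolute unless stated otherwise. We put $\Omega=[-1,1]^2$. For a polynomial $P$ in two variables, $\|P\|$ is the Euclidean norm of its coefficients. The space of polynomials of degree at most $n$ in each variable is $Q_n$.

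\subsection{Reduction to one resolution cell}

For each power of two $N'$ with $1\le N'\le L$, fix a maximal $1/(2N')$-separated subset of $\Sp$. The caps of radius $1/N'$ about its points are the \emph{cells of scale $N'$}. There are $O(N'^2)$ of them, and every cap of radius $1/(2N')$ lies in one of them and meets $O(1)$ of them.

The \emph{chart} $\pi:\Sp\to\mathbb R^2$ of a cell is $N'$ times the orthogonal projection onto the tangent plane at its center. It is the restriction of a linear map. It sends the cell into $\Omega$, and on the cell it multiplies distances by $N'$ up to absolute constants. Put
\[
h=N'/L,\qquad Z=\pi(G\cap\text{cell}).
\]
Distinct points of $Z$ are at distance at least $ch$.

Given $N$, we use the scale with $N'\le N<2N'$, so that $\SRF\le h^{-1}<2\,\SRF$. Let $\Lambda_k\ge1$ be the least number with the following property. For every cell of this scale, every $z\in Z$ and every $S\subset Z\setminus\{z\}$ with $|S|\le k$, there is a polynomial $P$ of total degree at most $8k$ with
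\begin{equation}\label{eq:local}
P(z)=1,\qquad P|_S=0,\qquad \|P\|\le\Lambda_k .
\end{equation}
For each $x\in S$, some affine function of norm at most $C/|x-z|$ vanishes at $x$ and equals $1$ at $z$. Multiplying these gives, on any grid,
\begin{equation}\label{eq:trivial}
\Lambda_k\le Ch^{-k}.
\end{equation}

\begin{prop}\label{prop:red}
Let $G$ be any perturbation of $\Sp_L$, let $2200r\le N\le L$, and let $f\in\Rp(10r,r;N,G)$. Every solution of \eqref{eq:cvx} satisfies $\|\hat f-f\|_{\ell_1}\le C\Lambda_r^2\delta$. If also $\hat f\in\Rp(10r,r;N,G)$, then $\|\hat f-f\|_{\ell_1}\le C\Lambda_{2r}\delta$.
\end{prop}

With \eqref{eq:trivial}, this recovers the exponent $2r$ on every grid. The proof needs two lemmas. The first is an inequality of Ingham type, proved by a standard argument (cf.\ \cite{kl}). Put $\sigma=10r/N\le1/220$ and $M=\lfloor4.9/\sigma\rfloor$.

\begin{lem}\label{lem:ingham}
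If $\Xi\subset\Sp$ is $\sigma$-separated and $d\in\mathbb R^\Xi$, there is $p\in V_M$ with $p|_\Xi=d$ and $\|p\|_\infty\le C\|d\|_{\ell_2}$.
\end{lem}

\begin{proof}
Let $u(t)=(1-4t^2/\sigma^2)_+$, also regarded as a zonal function. For $g\in\mathbb R^\Xi$, put $F=\sum_\xi g[\xi]\,u(\rho(\cdot,\xi))$. The summands live on disjoint open caps. We have $\int u'^2\,t\,dt=24\sigma^{-2}\int u^2\,t\,dt$, and $(1-10^{-6})t\le\sin t\le t$ for $0\le t\le\sigma/2$. Thus
\[
\|\nabla F\|_{L^2}^2\le24.001\,\sigma^{-2}\|F\|_{L^2}^2 .
\]
On $V_M^\perp$ the eigenvalues of the Laplacian exceed $(M+1)^2>24.01\,\sigma^{-2}$. It follows that
\[
\|P_MF\|_{L^2}\ge c\|F\|_{L^2}=c\|u\|_{L^2}\|g\|_{\ell_2}.
\]
The Funk--Hecke formula gives $\|P_MF\|_{L^2}\le\|u\|_{L^1}\|P_Mg\|_{L^2}$, and $\|u\|_{L^1}\le C\sigma\|u\|_{L^2}$. Hence $\|P_Mg\|_{L^2}\ge c\sigma^{-1}\|g\|_{\ell_2}$. The map $g\mapsto P_Mg$ is adjoint to the restriction $V_M\to\mathbb R^\Xi$. The restriction therefore has a right inverse of norm at most $C\sigma$, and \eqref{eq:nik} completes the proof.
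\end{proof}

The second lemma removes the distant Diracs. Using one factor for each separated class is the idea of \cite{mc}. A similar localization on the torus appears in \cite{li}.

\begin{lem}\label{lem:window}
Let $k\in\{r,2r\}$, let $X$ be a union of $k$ sets that are $\sigma$-separated, and let $a\in\Sp$. The set $S_a=\{x\in X:\rho(x,a)\le1/(2N)\}$ has at most $k$ points. There is $w_a\in V_N$ with $w_a(a)=1$ and $w_a=0$ on $X\setminus S_a$ that has the following property. If $\pi$ is the chart of a cell of scale $N'$ containing $a$, and $P$ has total degree at most $8k$, then $w_a\cdot(P\circ\pi)$ has degree at most $kN/(2r)$ and
\begin{equation}\label{eq:decay}
|w_a(x)P(\pi x)|\le C\|P\|\,(1+N\rho(x,a))^{-4},\qquad x\in\Sp .
\end{equation}
\end{lem}

\begin{proof}
Write $X=X_1\cup\dots\cup X_k$ with each $X_i$ $\sigma$-separated. Each $X_i$ has at most one point in $S_a$. Let $j=1+\lfloor N/(2200r)\rfloor\ge2$. With $t=\rho(x,a)$, the Fej\'er kernel
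\[
K(x)=\Big(\frac{\sin(jt/2)}{j\sin(t/2)}\Big)^2
\]
belongs to $V_{j-1}$. It satisfies $K(a)=1$ and $0\le K\le C(1+Nt)^{-2}$. Also $1-K\ge c\min\{1,j^2t^2\}$, so $1-K\ge c$ for $t\ge1/(2N)$.

The values of $K/(1-K)$ on $X_i\setminus S_a$ therefore have bounded $\ell_2$ norm. By Lemma \ref{lem:ingham}, they are interpolated by some $p_i\in V_M$ with $\|p_i\|_\infty\le C$. Put
\[
w_a=K^{8r+2}\prod_{i=1}^k\big(K-(1-K)p_i\big).
\]
This function has the required values. The degree of $w_a\cdot(P\circ\pi)$ is at most
\[
kM+11k(j-1)+8k\le\Big(0.49+\frac{11}{2200}+\frac{8}{2200}\Big)\frac{kN}{r}\le\frac{kN}{2r}.
\]
Finally, $|w_a(x)|\le C(1+Nt)^{-16r-4}$ and $|P(\pi x)|\le C\|P\|(1+Nt)^{16r}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
Let $g=\hat f-f$ and $X=\{x:g[x]<0\}$. Since $X\subset\operatorname{supp}f$, Lemma \ref{lem:window} applies with $k=r$. By Bernstein's inequality there is $c_0=c_0(r)\in(0,1/2]$ such that $w_a\ge1/2$ within distance $c_0/N$ of $a$.

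Let $a$ range over a maximal $c_0/N$-separated set. For each $a$, choose a cell containing the cap of radius $1/(2N)$ about $a$, and let $\pi_a$ be its chart. Let $(P_{a,i})_i$ be an orthonormal basis of the polynomials of total degree at most $8r$ that vanish on $\pi_a(S_a)$. Define
\begin{equation}\label{eq:cert}
q=\sum_a w_a^2\sum_i(P_{a,i}\circ\pi_a)^2\in V_N .
\end{equation}
Then $q=0$ on $X$, and $0\le q\le C$ by \eqref{eq:decay}.

For $z\in G\setminus X$, take $a$ within $c_0/N$ of $z$. Expanding the polynomial of \eqref{eq:local} in the basis and using the Cauchy--Schwarz inequality gives $\sum_iP_{a,i}(\pi_az)^2\ge\Lambda_r^{-2}$. Hence $q(z)\ge2\alpha$, where $\alpha=1/(8\Lambda_r^2)$. We conclude by the sign argument of \cite{mc,be}. The function $q-\alpha$ equals $-\alpha$ where $g<0$, and is at least $\alpha$ on the rest of $G$. So \eqref{eq:tube} gives
\[
\alpha\|g\|_{\ell_1}\le\langle q-\alpha,g\rangle\le C\delta .
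\]

For the second claim, let $X=\operatorname{supp}g$, which is now a union of $2r$ separated sets. For each $z\in X$, apply Lemma \ref{lem:window} to $X\setminus\{z\}$ with $a=z$ and $k=2r$, and take $P$ from \eqref{eq:local}. This gives $p_z\in V_N$ with $p_z(z)=1$, $p_z=0$ on $X\setminus\{z\}$, and
\[
|p_z(x)|\le C\Lambda_{2r}(1+N\rho(x,z))^{-4}.
\]
Then $q=\sum_{z\in X}\operatorname{sign}(g[z])\,p_z$ satisfies $\|q\|_\infty\le C\Lambda_{2r}$ and $\langle q,g\rangle=\|g\|_{\ell_1}$. Apply \eqref{eq:tube} again.
\end{proof}

\begin{rem}
In Theorem \ref{thm:main}(a), the number $10$ can be replaced by any fixed $\nu'>\nu$, provided $N/r$ is large enough. The constants then depend on $\nu'$ too. Indeed, the interpolation lemma of \cite{be} gives polynomials $0\le q_i\le1$ of degree $\lceil\nu N/(\nu'r)\rceil$ that vanish on $X_i\setminus S_a$ and have $q_i(a)\ge c$. In \eqref{eq:cert}, replace $w_a^2$ by $K^{16r+4}\prod_iq_i$, with $j$ a small enough multiple of $N/r$ to keep $q\in V_N$.
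\end{rem}

\subsection{Points that are hard to separate}

The next lemma is a real, uniform counterpart of a theorem of de Fernex, Ein and Musta\c{t}\u{a} \cite{dfem}: an ideal of colength $k$ in two variables has log canonical threshold at least $\sqrt{2/k}$. Like them we pass to leading monomials. The uniformity comes from division in a weighted norm, as in the Grauert--Hironaka division theorem.

\begin{lem}\label{lem:sub}
Let $k\ge1$ and $0<\lambda<\sqrt{2/k}$. There is $\epsilon_0=\epsilon_0(k,\lambda)>0$ such that, for $0<\epsilon<\epsilon_0$ and every subspace $W\subset Q_k$ of codimension at most $k$, the set
\[
B=\{y\in\Omega:\ |P(y)|\le\epsilon\|P\|\text{ for all }P\in W\}
\]
has area at most $\epsilon^\lambda$.
\end{lem}

\begin{proof}
Suppose that the claim fails along a sequence of pairs $(\epsilon,W)$ with $\epsilon\to0$. Shrinking $W$ and passing to a subsequence, we may assume that $W$ has codimension $k$ and converges to a subspace $W_\infty$. In this proof, constants may depend on the sequence but not on its terms. We bound one determinant from both sides.

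\emph{Step 1: the shape of $B$.} Vertical sections of $B$ of length below $|B|/4$ carry at most half of its area. Sort the other sections dyadically by length. This gives $a,b\in(0,2]$ with $ab\ge c\epsilon^\lambda/\log(1/\epsilon)$ such that the sections have length at least $b$ over a set of abscissas of measure at least $a$. Along a subsequence, $\log a/\log\epsilon$ and $\log b/\log\epsilon$ have nonnegative limits whose sum is at most $\lambda$. Increasing these limits slightly, we find $\alpha,\beta>0$ with $\alpha/\beta$ irrational and
\[
a\ge\epsilon^\alpha,\qquad b\ge\epsilon^\beta,\qquad \alpha+\beta<\sqrt{2/k}
\]
for small $\epsilon$. In particular $\alpha\beta<1/(2k)$.

For $\gamma\in\mathbb N_0^2$ put $\omega(\gamma)=\alpha\gamma_1+\beta\gamma_2$. For an integer $m$, let $I=\{\gamma:\omega(\gamma)\le m\}$. As $m\to\infty$,
\[
\Sigma_0:=\sum_{\gamma\in I}\omega(\gamma)=\frac{m^3}{3\alpha\beta}+o(m^3),\qquad
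\Sigma_1:=\sum_{j=1}^m(|I|-j^2k)=\frac{m^3}{2\alpha\beta}-\frac{km^3}{3}+o(m^3).
\]
Since $\alpha\beta<1/(2k)$, we can fix $m$ with $\Sigma_1>\Sigma_0$.

\emph{Step 2: the lower bound.} Choose nodes $(u_i,v_{ij})\in B$, indexed by $(i,j)\in I$, such that the $u_i$ are $c\epsilon^\alpha$-separated and, for each $i$, the $v_{ij}$ are $c\epsilon^\beta$-separated. Let $\mathcal D$ be the determinant of the monomials $y^\gamma$, $\gamma\in I$, at these nodes. The polynomials
\[
\prod_{i'<i}(y_1-u_{i'})\prod_{j'<j}(y_2-v_{ij'}),\qquad(i,j)\in I,
\]
arise from those monomials by a unitriangular change of basis. Their evaluation matrix is triangular in lexicographic order. Hence $|\mathcal D|\ge c\epsilon^{\Sigma_0}$.

\emph{Step 3: the upper bound.} Order the monomials by $\omega$. Let $\Gamma$ be the set of leading exponents of nonzero elements of $W_\infty$. It omits exactly $k$ elements of $\{0,\dots,k\}^2$, so it meets both axes. Consequently at most $k$ elements of $\mathbb N_0^2$ dominate no element of $\Gamma$ coordinatewise.

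Let $J(\gamma)$ be the largest $j\in\{0,\dots,m\}$ such that $\gamma\ge j\theta$ for some $\theta\in\Gamma$. For $j\ge1$, the condition $\gamma\ge j\theta$ is equivalent to $\lfloor\gamma/j\rfloor\ge\theta$. So, for $1\le j\le m$, at most $j^2k$ exponents have $J(\gamma)<j$. It follows that the sum of $J$ over any $|I|$ distinct exponents is at least $\Sigma_1$.

For each $\theta\in\Gamma$, choose $P_\theta\in W$ converging to a monic element of $W_\infty$ with leading exponent $\theta$. For each $\gamma\in\mathbb N_0^2$, fix $\theta\in\Gamma$ with $\gamma\ge J(\gamma)\theta$, and put
\[
\varphi_\gamma=y^{\gamma-J(\gamma)\theta}P_\theta^{J(\gamma)} .
\]
Then $|\varphi_\gamma|\le C\epsilon^{J(\gamma)}$ on $B$, uniformly in $\gamma$.

Consider the Banach space of power series with norm $\|\sum c_\gamma y^\gamma\|_*=\sum|c_\gamma|\zeta^{\omega(\gamma)}$. Fix $\zeta\ge1$ so large that the limits of the $P_\theta$ satisfy $\|P_\theta^j-y^{j\theta}\|_*\le\frac13\|y^{j\theta}\|_*$ for all $\theta\in\Gamma$ and $j\le m$. For small $\epsilon$ we then have $\|\varphi_\gamma-y^\gamma\|_*\le\frac12\|y^\gamma\|_*$ for all $\gamma$. The linear map $y^\gamma\mapsto\varphi_\gamma$ is thus within $1/2$ of the identity, and its inverse has norm at most $2$. Therefore, for $\gamma\in I$,
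\[
y^\gamma=\sum_{\gamma'}c_{\gamma\gamma'}\varphi_{\gamma'}\ \text{ on }\Omega,\qquad\sum_{\gamma'}|c_{\gamma\gamma'}|\le C .
\]
Insert these series into $\mathcal D$ and expand by multilinearity. Only terms with $|I|$ distinct indices $\gamma'$ survive. Hence $|\mathcal D|\le C\epsilon^{\Sigma_1}$, which contradicts Step 2 as $\epsilon\to0$.
\end{proof}

Fix $k\ge1$ and set
\begin{gather*}
\ell=\lceil k^{1/5}\rceil,\qquad D=\ell+2,\qquad n=k+\ell,\qquad \xi=k^{-1/10},\\
e'=(1+\xi)\sqrt{2k},\qquad e=e_k=e'+3D\ell,\qquad t=\lfloor ek/(D\ell^3)\rfloor .
\end{gather*}
Then $e_k=\sqrt{2k}+O(k^{2/5})$ and $t=O(k^{7/10})$. For $T\subset\Omega$ with $|T|\le k$, let $W(T)$ be the space of $P\in Q_n$ that vanish on $T$. The points that are hard to separate from $T$ form the set
\[
B(T)=\{y\in\Omega:\ |P(y)|\le h^e\|P\|\text{ for all }P\in W(T)\}.
\]

For small $h$, Lemma \ref{lem:sub} makes the area of $B(T)$ slightly less than $h^2$. This is too weak for a union bound over the roughly $h^{-2k}$ choices of $T$ in a cell. We therefore cover most of $B(T)$ by a small set that is determined by only $t$ points. The device is modeled on the container method in combinatorics \cite{kw}.

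Call $y\in B(T)$ \emph{thick} if $y+h^D(i,j)\in B(T)$ for all integers $0\le i,j\le n$, and \emph{thin} otherwise. For $P\in Q_n$ and finite $U\subset\Omega$, put
\begin{gather*}
\|P\|_y^2=\sum_{i,j=0}^nP\big(y+h^D(i,j)\big)^2,\qquad
\mathcal A_U(P)=\|P\|^2+h^{-2e}\sum_{u\in U}\|P\|_u^2,\\
H(U)=\{y\in\Omega:\ P(y)^2\le h^{2e'}\mathcal A_U(P)\text{ for all }P\in Q_k\}.
\end{gather*}
Note that the definition of $H(U)$ does not involve $T$.

\begin{lem}\label{lem:container}
For $h$ small enough in terms of $k$, the following hold for every $T\subset\Omega$ with $|T|\le k$.
\begin{enumerate}
\item[(i)] The thin points of $B(T)$ have total area at most $Ch^D$.
\item[(ii)] Every finite set $F$ of thick points has a subset $U$ with $|U|\le t$ such that $F\subset H(U)$ and $H(U)$ has area at most $h^{2+\xi}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For an orthonormal basis $(P_i)$ of $W(T)$, we have $B(T)=\Omega\cap\{\sum_iP_i^2\le h^{2e}\}$. Every line parallel to an axis thus meets $B(T)$ in at most $2n+1$ intervals. Translating along one axis at a time, we see that $B(T)\setminus(B(T)-v)$ has area at most $C|v|$. Sum over $v=h^D(i,j)$.

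(ii) Start from $U=\emptyset$. As long as $F\not\subset H(U)$, add a point of $F\setminus H(U)$ to $U$. The added point is new, because $U\subset H(U)$. We bound the number of steps through the determinant of the quadratic form $\mathcal A_U$ on $Q_n$, which initially equals $1$.

Suppose that $|U|\le t+1$. All points of $U$ are thick, so
\begin{equation}\label{eq:onW}
\mathcal A_U(P)\le C\|P\|^2,\qquad P\in W(T).
\end{equation}
On all of $Q_n$ we have $\mathcal A_U(P)\le Ch^{-2e}\|P\|^2$. Since $W(T)$ has codimension at most $k$, the min-max principle gives
\begin{equation}\label{eq:det}
\det\mathcal A_U\le Ch^{-2ek}.
\end{equation}

Now let $y\in\Omega\setminus H(U)$. Choose $P\in Q_k$ with $\mathcal A_U(P)=1$ and $|P(y)|>h^{e'}$. We use three facts about polynomials of bounded degree, with $u\in\Omega$:
\begin{itemize}
\item $\|P'\|_u$ is comparable to $\|P'(u+h^D\,\cdot)\|$ for $P'\in Q_n$;
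\item the norm of a product is comparable to the product of the norms, by compactness;
\item $ch^{2D\ell}\|R\|\le\|R(u+h^D\,\cdot)\|\le C\|R\|$ for $R\in Q_\ell$.
\end{itemize}
For every $R\in Q_\ell$, they yield $\mathcal A_U(PR)\le C\|R\|^2$ and
\[
\mathcal A_{U\cup\{y\}}(PR)\ge c\,h^{-2e+2e'+4D\ell}\|R\|^2=c\,h^{-2D\ell}\|R\|^2 .
\]
Relative to $\mathcal A_U$, all eigenvalues of $\mathcal A_{U\cup\{y\}}$ are at least $1$. By the last two estimates, $(\ell+1)^2$ of them are at least $ch^{-2D\ell}$. For small $h$, each step therefore multiplies the determinant by at least $h^{-2D\ell^3}$. Since $(t+1)D\ell^3>ek$, completing $t+1$ steps would contradict \eqref{eq:det}. So the procedure stops with $|U|\le t$ and $F\subset H(U)$.

By \eqref{eq:onW}, every $P\in W(T)\cap Q_k$ satisfies $|P|\le Ch^{e'}\|P\|$ on $H(U)$. This subspace has codimension at most $k$ in $Q_k$, and $e'\sqrt{2/k}=2+2\xi$. Lemma \ref{lem:sub}, with $\lambda$ close to $\sqrt{2/k}$, gives the area bound.
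\end{proof}

\subsection{Choice of the grid}

Put $m_1=\lceil3k/\ell\rceil$, $m_2=\lceil(2t+\sqrt k)/\xi\rceil$, and
\[
b_k=m_1+m_2+t=O(k^{4/5}).
\]
Call a cell \emph{$k$-good} if, for every $T\subset Z$ with $|T|\le k$, at most $b_k$ points of $Z\setminus T$ lie in $B(T)$. Call distinct points $z,x,y\in Z$ a \emph{flat triple} if $|x-z|\,|y-z|\le h^{7/4}$ and $z$ is within $h^{7/4}$ of the line through $x$ and $y$.

\begin{lem}\label{lem:grid}
There are absolute constants $h_1\ge h_2\ge\dots>0$ with the following properties.
\begin{enumerate}
\item[(i)] Under the random perturbation of Theorem \ref{thm:main}, a cell with $h\le h_k$ fails to be $k$-good with probability at most $Ch^{\sqrt k}$.
\item[(ii)] Every $\Sp_L$ has a perturbation such that, for all $k$ and all scales, every cell with $h\le h_k$ is $k$-good and has no flat triple.
\end{enumerate}
\end{lem}

\begin{proof}
The random points are independent and uniform in disjoint caps whose area is of order $L^{-2}$. For any cell and any Borel set $E\subset\Omega$, the sum over the random points $x$ therefore satisfies
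\begin{equation}\label{eq:int}
\sum_x\Pr(x\in\text{cell},\ \pi x\in E)\le Ch^{-2}|E| .
\end{equation}
We define three kinds of bad events. Each event concerns a specified tuple of distinct random points and requires all of them to land in the cell.
\begin{enumerate}
\item[1)] The tuple consists of a set $T$ of at most $k$ points and $m_1$ further points, all thin in $B(T)$.
\item[2)] The tuple consists of a set $U$ of at most $t$ points, for which $H(U)$ has area at most $h^{2+\xi}$, and $m_2$ further points, all in $H(U)$.
\item[3)] The tuple is a flat triple.
\end{enumerate}
Take $h_k$ small enough for Lemma \ref{lem:container} to apply. If no event of the first two kinds occurs, then $Z\setminus T$ has fewer than $m_1$ thin points and fewer than $t+m_2$ thick points, for every $T\subset Z$ with $|T|\le k$. The cell is then $k$-good.

Condition on $T$ or $U$, and apply \eqref{eq:int} to each further point. Then sum over $T$ or $U$, using \eqref{eq:int} with $E=\Omega$. The probabilities of all events of the first two kinds in the cell add up to at most
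\[
Ch^{-2k+\ell m_1}+Ch^{-2t+\xi m_2}\le Ch^{\sqrt k}.
\]
This proves (i).

For a flat triple, put $\tau=h^{7/4}$ and label the points so that $a=|x-z|\le b=|y-z|$. Let $\phi$ be the angle at $z$. The distance from $z$ to the line is $ab|\sin\phi|/|x-y|\ge a|\sin\phi|/2$. So $a\ge ch$, $b\le\tau/a$ and $|\sin\phi|\le2\tau/a$. In polar coordinates, the possible pairs $(x-z,y-z)$ have measure at most
\[
C\int_{ch}^\infty a\,(\tau/a)^3\,da\le C\tau^3/h .
\]
When any one of the three points is fixed, the other two depend on this pair through a volume-preserving map. By \eqref{eq:int}, the events of the third kind that involve a given cell and a given random point have total probability at most $Ch^{-4}\tau^3/h=Ch^{1/4}$.

We use the Lov\'asz local lemma in the following form. Suppose that each of finitely many events $\mathcal E$ is determined by a nonempty set $v(\mathcal E)$ of independent variables, and that every variable $x$ satisfies
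\begin{equation}\label{eq:lll}
\sum_{\mathcal E:\,x\in v(\mathcal E)}2^{|v(\mathcal E)|}\Pr(\mathcal E)\le\tfrac12 .
\end{equation}
Then, with positive probability, none of the events occurs. This is the general local lemma \cite{as} with the weights $2^{|v(\mathcal E)|}\Pr(\mathcal E)$.

Take the events of the first two kinds for all $k$ and all cells with $h\le h_k$, and those of the third kind for all cells with $h\le h_1$. A random point can land in only $O(1)$ cells of each scale, and the values of $h$ form a geometric progression. So the sum in \eqref{eq:lll} is at most
\[
C(0)\,h_1^{1/4}+\sum_{k\ge1}C(k)\,h_k^{\sqrt k},
\]
where $C(k)$ depends only on $k$. Choose $h_k$ decreasing to $0$ so fast that this is at most $1/2$. Only finitely many events are involved, since $h\ge1/L$. This proves (ii).
\end{proof}

\subsection{Completion of the proof}

\begin{lem}\label{lem:peel}
In a $k$-good cell, let $z\in Z$ and $S\subset Z\setminus\{z\}$ with $|S|\le k$. There is a polynomial $P$ of total degree at most $4k$, with $P(z)=1$ and $\|P\|\le Ch^{-e_k}$, that vanishes at all but at most $b_k$ points of $S$.
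\end{lem}

\begin{proof}
Let $\Phi(y)$ be the vector of the monomials of $Q_n$ evaluated at $y$. Then
\[
\operatorname{dist}\big(\Phi(y),\operatorname{span}\Phi(T)\big)=\max\{|P(y)|:P\in W(T),\ \|P\|\le1\}.
\]
Let $\operatorname{vol}(T)$ be the volume of the parallelepiped spanned by $\Phi(T)$. Among the sets with $z\in T\subset S\cup\{z\}$, choose one that maximizes $h^{-e|T|}\operatorname{vol}(T)$. The maximum is positive.

If $S\not\subset T$, then $|T|\le k$. Comparing $T$ with $T\cup\{y\}$ shows that each $y\in S\setminus T$ lies in $B(T)$. Thus $|S\setminus T|\le b_k$.

For $y\in T\setminus\{z\}$, comparing $T$ with $T\setminus\{y\}$ shows that $\Phi(y)$ is at distance at least $h^e$ from the span of $\Phi(T\setminus\{y\})$. So there is $P_y\in Q_n$ with $P_y(y)=1$, $P_y=0$ on $T\setminus\{y\}$, and $\|P_y\|\le h^{-e}$. Take $P=1-\sum_{y\in T\setminus\{z\}}P_y$. Its total degree is at most $2n\le4k$.
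\end{proof}

Let $G$ be the grid of Lemma \ref{lem:grid}(ii). We claim that
\begin{equation}\label{eq:final}
\Lambda_k\le Ch^{-\sqrt{2k}-O(k^{2/5})}\qquad\text{and}\qquad\Lambda_k\le Ch^{-(7k+1)/8}.
\end{equation}
If $h>h_k$, both bounds follow from \eqref{eq:trivial}. So let $h\le h_k$. Every cell is then $j$-good for all $j\le k$.

Fix an absolute constant $k_*$ such that $b_j\le j/2$ for $j>k_*$. Put $k_1=k$ and $k_{i+1}=b_{k_i}$, and stop at the first index $p$ with $k_p\le\max\{k_*,k^{2/5}\}$. Apply Lemma \ref{lem:peel} with $k_1,\dots,k_{p-1}$ in turn, each time to the points of $S$ left over from the previous step. Remove the last points, at most $k_p$ of them, by affine factors as in \eqref{eq:trivial}.

The product of all these factors equals $1$ at $z$, vanishes on $S$, and has total degree at most $4\sum_ik_i\le8k$. Its norm is at most $Ch^{-E}$, where
\[
E=\sum_{i<p}e_{k_i}+k_p\le e_k+O\big(\sqrt{b_k}\big)+O(k^{2/5})=\sqrt{2k}+O(k^{2/5}).
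\]
Here we used $e_j=O(\sqrt j)$ and the geometric decay of the $k_i$. This is the first bound in \eqref{eq:final}.

For the second bound, split $S$ into pairs, as in the hyperplane construction of \cite{li}. There is no flat triple. So for each pair $x,y$, either the equation of the line through them or a product of two affine factors gives a polynomial of norm at most $Ch^{-7/4}$ that vanishes at $x,y$ and equals $1$ at $z$. An unpaired point costs a factor $Ch^{-1}$. The total exponent is at most $(7k+1)/8$.

Inserting \eqref{eq:final}, with $k=r$ and $k=2r$, into Proposition \ref{prop:red} proves (a) and (b).

Finally, consider the random perturbation. If $h>h_{2r}$, the claim follows from \eqref{eq:trivial}. Otherwise, the first bound in \eqref{eq:final} for $k=r$ and $k=2r$ needs only that the $O(N^2)$ cells of one scale be $j$-good for $r^{2/5}<j\le2r$. By Lemma \ref{lem:grid}(i), this fails with probability at most $CN^2h^{r^{1/5}}$. The proof of Theorem \ref{thm:main} is complete.\hfill$\square$

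\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Here constants may also depend on $\kappa$. Let $\epsilon>0$ be small in terms of $r$, and put $\tau=2\kappa/(\epsilon L)$. Identify $y\in\mathbb R^2$ with the point of longitude $\tau y_1$ and latitude $\tau y_2$. On a fixed bounded region and for large $\SRF$, this identification is injective, and every $y$ is within $\epsilon$ of a grid point.

Suppose that a signal $w$ is supported in this region, has $\|w\|_{\ell_1}=1$, and annihilates all polynomials in $y$ of total degree below $p$. Any $q\in V_N$ is a trigonometric polynomial of degree at most $N$ in each angle. Taylor's formula and Bernstein's inequality give $|\langle q,w\rangle|\le C(N\tau)^p\|q\|_\infty$. Taking $q=P_Nw$ and using \eqref{eq:nik}, we obtain
\begin{equation}\label{eq:null}
\|P_Nw\|_{L^1}\le\sqrt{4\pi}\,\|P_Nw\|_{L^2}\le CN\,\SRF^{-p}.
\end{equation}
Thus $\|P_N(\lambda w)\|_{L^1}\le\delta$ for $\lambda=cN^{-1}\SRF^p\delta$. We construct suitable signals $w$ from the triangular arrays $\Delta_m=\{(i,j)\in\mathbb N_0^2:i+j\le m\}$.

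\emph{Part (a).} Let $\mathcal K=[-1,m+1]^2$. We claim that a polynomial of total degree at most $2m+1$ that is nonnegative on $\mathcal K$ and vanishes on $\Delta_m$ is zero. It has $m+1$ double zeros on the line $y_2=0$, so it vanishes on that line. Since it is nonnegative on both sides, it is divisible by $y_2^2$. The quotient has degree at most $2m-1$, is nonnegative on $\mathcal K$, and vanishes on the other rows of $\Delta_m$. Repeating this for all $m+1$ rows produces a divisor of degree $2m+2$, which proves the claim.

Let $Y$ be the set of grid points within $\epsilon$ of $\mathcal K$. Let $X\subset Y$ consist of one grid point within $\epsilon$ of each point of $\Delta_m$, so that $|X|\le r$. If $\epsilon$ is small in terms of $m$, then $Y\ne X$, and no nonzero polynomial of degree at most $2m+1$ is nonnegative on $Y$ and zero on $X$. Otherwise, a limit of such polynomials of norm one, as $\epsilon\to0$, would contradict the claim.

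Stiemke's alternative states that a subspace of $\mathbb R^d$ with no nonzero nonnegative vector is orthogonal to a strictly positive vector. Apply it to the restrictions to $Y\setminus X$ of the polynomials of degree at most $2m+1$ that vanish on $X$. We get positive weights on $Y\setminus X$ that annihilate these polynomials. On all polynomials of degree at most $2m+1$, the weights therefore act as a combination of evaluations on $X$. Subtracting this combination and normalizing gives $w$ as above, with $p=2m+2$ and $w\ge0$ off $X$.

Take $f=\lambda\mathbf 1_X$ and $\eta=0$. Then $\hat f=f+\lambda w$ solves \eqref{eq:cvx}, and its error is $\lambda$. Finally, $\binom{m+3}2>r$ gives $(m+5/2)^2>2r$, that is, $2m+2>\sqrt{8r}-3$.

\emph{Part (b).} Let $d=\lfloor2\sqrt{r-1}\rfloor-2\ge0$. The Lagrange polynomials of total degree $d$ for $\Delta_d$ are
\[
\binom{y_1}{i}\binom{y_2}{j}\binom{d-y_1-y_2}{d-i-j},\qquad(i,j)\in\Delta_d .
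\]
At $(-1,-1)$ their values are nonzero and have the signs $(-1)^{i+j}$. Each sign occurs at most $(d+2)^2/4\le r-1$ times. For small $\epsilon$, unisolvence and these signs persist when the points of $\Delta_d\cup\{(-1,-1)\}$ are replaced by nearby grid points.

The interpolation formula at the extra point now gives $w$ as above, with $p=d+1$. Its positive and negative parts $w_+$ and $w_-$ have at most $r$ Diracs each. The signals $\lambda w_+$ and $\lambda w_-$ can produce the same data under admissible noise, and their $\ell_1$ distance is $\lambda$. Every estimator has error at least $\lambda/2$ on one of them. Since $d+1>2\sqrt{r-1}-2\ge2\sqrt r-3$, the proof is complete.\hfill$\square$

\begin{rem}\label{rem:lattice}
Suppose that $G$ contains $2r+1$ points at spacing $1/L$ on a great circle. As in \cite{donoho,mc}, place a finite difference on them, with weights $w_i=4^{-r}(-1)^i\binom{2r}{i}$. Exactly $r$ weights are negative, and \eqref{eq:null} holds with $p=2r$. The last step of part (a) then gives a solution of \eqref{eq:cvx} with error $cN^{-1}\SRF^{2r}\delta$. So the perturbation in Theorem \ref{thm:main} cannot be omitted.
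\end{rem}

\section{Conclusion}\label{sec:concl}

The exponent $2r$ in the recovery of positive signals on the sphere is caused by alignments in the grid. A small perturbation lowers it to $\sqrt{8r}+O(r^{2/5})$ for the whole Rayleigh class, with no change to the convex program. No grid of the same resolution has a smaller leading term.

Several questions remain. Our constants $C_r$ come from a compactness argument and, unlike those of Theorem \ref{thm:be}, are not explicit. The grid is found by the probabilistic method, and the term $r^{2/5}$ need not be optimal. As in \cite{be}, the Diracs are assumed to lie on the grid used for recovery. Finally, we do not know whether a tractable method attains the minimax exponent $(2+o(1))\sqrt r$.

\end{document}
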